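# Causal distributionally robust risk evaluation on scenario trees: hardness and additive approximation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of worst-case expectations over a causal Wasserstein ball with budget $\varepsilon$. The center is a scenario tree of $N$ equally weighted paths in a convex product domain in $\mathbb R^{dT}$. The cost is convex, separable in time, and at least the squared distance. Without causality, a loss that is a maximum of $K$ concave functions leads to a finite convex program. With causality, we prove that the robustness premium is NP-hard to approximate within any constant factor, already for affine pieces, quadratic cost and two periods.

Additive approximation is nevertheless possible, with an exponent that depends on neither $T$ nor $d$. Given $K$ linear features of norm at most $L$, a randomized algorithm builds a polytope of size $\mathrm{poly}(N,d,T)\,(2K)^{O(1/\delta^2)}$ inside the ball. With high probability it evaluates, within $\delta L\sqrt\varepsilon$, every loss that is 1-Lipschitz for the maximum norm of the features. The exponent $1/\delta^2$ is optimal under Gap-ETH. We also treat moment conditions and, with a larger exponent, all maxima of Lipschitz concave functions.

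## 1 Introduction

A decision-maker who distrusts a probability model can evaluate a loss under the worst law in a neighborhood of that model. Wasserstein neighborhoods are popular largely because this value can be computed. Strong duality holds in great generality (Blanchet and Murthy, 2019). When the center is an empirical measure and the loss is a maximum of finitely many concave functions, the problem is a convex program of polynomial size (Mohajerin Esfahani and Kuhn, 2018; Zhen et al., 2025). Chen et al. (2026) give fast algorithms for this class.

For time series, a Wasserstein ball lets the perturbation of today's value depend on tomorrow's. Causal optimal transport (COT) excludes such perturbations (Lassalle, 2018; Backhoff et al., 2017). Han (2025) formulated risk evaluation over a causal ball, proved strong duality, and added structural information on the alternative laws. His algorithm represents the dual test functions by neural networks and applies gradient descent ascent. The resulting problem is neither convex nor concave, and he leaves its convergence analysis open. This raises a prior question: can the causal value be computed efficiently by any method?

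Jiang (2024) and Gao et al. (2024) derive dynamic programming formulas for causal and nested balls. The state in these formulas is the perturbed history, and the one-step problems are generally not concave. Gao et al. also identify multistage linear models with convex reformulations. Bartl and Wiesel (2023) and Jiang and Obłój (2024) expand the value for small radii. The hardness result of Hanasusanto and Kuhn (2018) concerns recourse losses and holds without causality. That of Ben Daniel (2026) concerns the distance between two succinctly described processes. To our knowledge, neither hardness nor a polynomial approximation scheme was known for piecewise affine or piecewise concave losses on an explicit tree.

We prove both. Throughout, the center is a tree of $N$ equally weighted paths, and the domain and cost satisfy Assumption 2.1.

First, causality itself makes the problem hard. For a maximum of affine functions and the quadratic cost, no constant-factor approximation of the robustness premium is possible unless P = NP (Theorem 4.1).

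Second, the causal ball has a small polyhedral approximation. Suppose the loss is Lipschitz for the maximum norm of $K$ linear features of norm at most $L$. Then a linear program with $\mathrm{poly}(N,d,T)\,(2K)^{O(1/\delta^2)}$ variables returns a law in the ball that is optimal within $\delta L\sqrt\varepsilon$, with high probability (Theorem 3.3 and Corollary 3.4). The loss need not be convex or concave. One feasible set serves all such losses, and it accommodates moment conditions (Corollary 3.5). Under Gap-ETH, the order $1/\delta^2$ of the exponent cannot be improved (Theorem 4.3).

Third, for each fixed $\delta$, the same additive error is attainable in randomized polynomial time for every maximum of $K$ concave $L$-Lipschitz functions (Theorem 3.6).

For one period, nets of size $K^{O(1/\delta^2)}$ are classical (Pajor and Tomczak-Jaegermann, 1986; Zhang, 2002), and related nets underlie the algorithms of Barman (2015) and Brandão and Harrow (2015). The difficulty is causality. Rounding a whole path to a net uses its future, while using a separate net in each period multiplies the exponent by $T$.

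We instead describe the adversary's moves by a sequence of messages whose *total* length along any path is $O(\log N+\delta^{-2}\log 2K)$. A convex program turns each message into a feasible move as soon as it arrives. The construction combines a heavy-path decomposition (Sleator and Tarjan, 1983), greedy selection from Gaussian codebooks (Venkataramanan et al., 2014), and exponential weights with a decreasing rate (Cesa-Bianchi and Lugosi, 2006). Paying for a message in proportion to its information content is the idea behind channel simulation (Harsha et al., 2010).

Section 2 sets up the problem. Section 3 states the approximation results. Section 4 gives the lower bounds and the algorithm, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Problem formulation

Write $[T]=\{1,\dots,T\}$, $|\cdot|$ for the Euclidean norm, and $\boldsymbol\delta_x$ for the point mass at $x$. The letter $C$ denotes absolute constants that may change from line to line.

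**Assumption 2.1.** The domain is $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_T$, with each $\mathcal Y_t\subset\mathbb R^d$ closed and convex. The reference measure is $\hat\mu=\frac1N\sum_{n=1}^N\boldsymbol\delta_{x^n}$ with $x^n\in\mathcal Y$. The cost is $c(x,y)=\sum_t c_t(x_t,y_t)$, where $c_t(x_t,\cdot)$ is convex and continuous, and
$$c_t(x_t,x_t)=0,\qquad c_t(x_t,y_t)\ge|x_t-y_t|^2 .$$

The paths may share initial segments or coincide. In particular, $\hat\mu$ may be the adapted empirical measure of Backhoff et al. (2022). The quadratic cost is admissible. So is the $\ell_1$ cost on cubes $[a,b]^d$ after multiplication by $b-a$. For that cost, our approximation bounds hold with $\sqrt{(b-a)\varepsilon}$ in place of $\sqrt\varepsilon$.

A coupling $(X,Y)$ of $\hat\mu$ and $\nu$ is *causal* if, for each $t$, the conditional law of $Y_{1:t}$ given $X$ depends only on $X_{1:t}$. Let $\mathcal W_c(\hat\mu,\nu)$ be the infimum of $\mathbb E\,c(X,Y)$ over causal couplings. For $\varepsilon>0$, put
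$$\mathcal B_\varepsilon=\{\nu\in\mathcal P(\mathcal Y):\mathcal W_c(\hat\mu,\nu)\le\varepsilon\},\qquad J(\varepsilon;\hat\mu)=\sup_{\nu\in\mathcal B_\varepsilon}\int f\,d\nu .$$
We call $J(\varepsilon;\hat\mu)-\int f\,d\hat\mu$ the *robustness premium*.

The distinct initial segments $v=x^n_{1:t}$ are the *nodes* of the scenario tree, which may have several roots. Let $p_v$ be the fraction of paths through $v$. For $v=x_{1:t}$, set $U_v=\mathcal Y_t-x_t$ and $c_v(w)=c_t(x_t,x_t+w)$.

A *strategy* is a family $u=(u_v)$ with $u_v\in U_v$. We write $u(n)\in\mathbb R^{dT}$ for its values along path $n$, and
$$\operatorname{cost}(u)=\sum_v p_vc_v(u_v),\qquad \|u\|^2=\sum_vp_v|u_v|^2=\frac1N\sum_n|u(n)|^2 .$$
Assumption 2.1 gives $\|u\|^2\le\operatorname{cost}(u)$. The following description of the ball is standard.

**Lemma 2.2.** *Under Assumption 2.1, $\nu\in\mathcal B_\varepsilon$ if and only if $\nu$ is the law of $x^n+u(n)$, where $n$ is uniform on $[N]$ and $u$ is an independent random strategy with $\mathbb E\operatorname{cost}(u)\le\varepsilon$.*

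It follows that $\mathcal B_\varepsilon$ is convex and that, for $L$-Lipschitz $f$,
$$\Big|\int f\,d\nu-\int f\,d\hat\mu\Big|\le L\sqrt\varepsilon\qquad(\nu\in\mathcal B_\varepsilon).\tag{2.1}$$
We measure additive errors as a fraction $\delta$ of this bound.

In running times, we count a Gaussian draw, an evaluation of a loss or supergradient, and the solution of a convex program of polynomial size as polynomial-time operations. Remark B.1 shows that inverse polynomial accuracy suffices in the draws and the convex programs.

## 3 Approximation by linear programs

### 3.1 Blocks and menus

We first group the nodes. The *block* with top node $v$ consists of $v$ and all its descendants $v'$ with $p_{v'}>p_v/2$. Every root is the top of a block. Recursively, a node that lies outside a block but whose parent lies in it is the top of a new block.

For a block $b$, let $b^-$ be the block containing the parent of its top, if there is one. Write $b'\preceq b$ if $b'$ is among $b,b^-,(b^-)^-,\dots$. A path *visits* $b$ if it passes through the top of $b$. Let $b(n)$ be the last block visited by path $n$. For a strategy $u$, put
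$$u_b=(u_v)_{v\in b}\in\mathbb R^{d|b|},\qquad S_b(u)=\sum_{b'\preceq b}|u_{b'}|^2 .$$

**Lemma 3.1.** *Each block is a chain of nodes. There are at most $2N$ blocks, and each path visits at most $D=1+\lfloor\log_2N\rfloor$ of them. Every strategy satisfies*
$$\frac1N\sum_nS_{b(n)}(u)\le2\|u\|^2.\tag{3.1}$$

**Definition 3.2.** A *menu* $\mathcal M$ gives each block $b$ a finite nonempty set $H_b$ of *states*. Each state $h\in H_b$ has an *action* $u_b^h\in\prod_{v\in b}U_v$. If $b^-$ exists, each state in $H_b$ has a *parent* in $H_{b^-}$, and each state in $H_{b^-}$ has at least one child in $H_b$. The *width* of the menu is $\max_b|H_b|$ and its *size* is $\sum_b|H_b|$.

A *selection* chooses one state in each block, consistently with parents. Its actions form a strategy $u$, and we write $u\in\mathcal M$. The *zero menu* has one state per block, with action $0$. A union of menus is formed by taking disjoint unions of the state sets.

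Random selections have a compact description, the sequence form of Koller et al. (1996). Let $Q(\mathcal M)$ be the polytope of vectors $q\ge0$ that satisfy
$$\begin{aligned}
&\sum_{h\in H_b}q(b,h)=1&&\text{if the top of $b$ is a root},\\
&\sum_{h\in H_b\text{ with parent }h'}q(b,h)=q(b^-,h')&&\text{otherwise, for all }h'\in H_{b^-},\\
&\sum_b\sum_{h\in H_b}q(b,h)\sum_{v\in b}p_vc_v(u^h_v)\le\varepsilon .
\end{aligned}\tag{3.2}$$
A state $h\in H_{b(n)}$ and its ancestors determine a perturbation $u^h(n)$ of path $n$. Define
$$\nu_q=\frac1N\sum_n\sum_{h\in H_{b(n)}}q(b(n),h)\,\boldsymbol\delta_{x^n+u^h(n)} .$$

The state probabilities of any random selection with expected cost at most $\varepsilon$ satisfy (3.2). Conversely, given $q\in Q(\mathcal M)$, draw the states from the roots downward, with transition probabilities $q(b,h)/q(b^-,h')$. This is a random selection with state probabilities $q$. By Lemma 2.2,
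$$\nu_q\in\mathcal B_\varepsilon\quad\text{for every menu and every }q\in Q(\mathcal M).\tag{3.3}$$

### 3.2 Approximation of the causal ball

Fix *features* $a_1,\dots,a_K\in\mathbb R^{dT}$ with $|a_k|\le L$, and put
$$|z|_A=\max_k|\langle a_k,z\rangle| .$$
Let $\mathcal W_A$ be the optimal transport cost for $|y-y'|_A$. Call $f$ *feature-Lipschitz* if $|f(y)-f(y')|\le|y-y'|_A$. Every function built from the affine maps $\pm\langle a_k,y\rangle+\text{const}$ by maxima, minima and convex combinations has this property.

**Theorem 3.3.** *Suppose Assumption 2.1 holds, and let $\delta,\alpha\in(0,1/2]$. A randomized algorithm builds a menu $\mathcal M$ of size at most*
$$N^6\,dT\,\log(2dT/\alpha)\,(2K)^{C/\delta^2},$$
*in time polynomial in this bound, such that the following holds with probability at least $1-\alpha$. For every $\nu\in\mathcal B_\varepsilon$ there is $q\in Q(\mathcal M)$ with*
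$$\mathcal W_A(\nu,\nu_q)\le\delta L\sqrt\varepsilon .$$

The algorithm uses the features but does not need the loss.

**Corollary 3.4.** *On the event in Theorem 3.3, all feature-Lipschitz losses $f$ simultaneously satisfy*
$$J(\varepsilon;\hat\mu)-\delta L\sqrt\varepsilon\le\max_{q\in Q(\mathcal M)}\int f\,d\nu_q\le J(\varepsilon;\hat\mu).\tag{3.4}$$

The middle term is a linear program. By (3.3), its solution respects causality and the transport budget exactly.

### 3.3 Structural information

Han (2025) restricts the alternative laws to a class $\mathcal V$ and considers
$$J(\varepsilon;\hat\mu,\mathcal V)=\sup_{\nu\in\mathcal B_\varepsilon\cap\mathcal V}\int f\,d\nu .$$
Since Theorem 3.3 approximates the whole ball, it also applies when $\mathcal V$ is given by moment conditions. For functions $g_1,\dots,g_s$, let $\mathcal V_\tau=\{\nu:\int g_i\,d\nu\le\tau\text{ for all }i\}$.

**Corollary 3.5.** *Let $f,g_1,\dots,g_s$ be feature-Lipschitz, and put $\tau=\delta L\sqrt\varepsilon$. On the event in Theorem 3.3:*

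1. *If $\mathcal B_\varepsilon\cap\mathcal V_0\neq\emptyset$, the linear program $\max\{\int f\,d\nu_q:q\in Q(\mathcal M),\ \nu_q\in\mathcal V_\tau\}$ has value between $J(\varepsilon;\hat\mu,\mathcal V_0)-\tau$ and $J(\varepsilon;\hat\mu,\mathcal V_\tau)$.*
2. *If $\mathcal B_\varepsilon\cap\mathcal V_{-\beta}\ne\emptyset$ for some $\beta\ge\tau$, the program with the exact constraint $\nu_q\in\mathcal V_0$ has value between $J(\varepsilon;\hat\mu,\mathcal V_0)-\tau(1+2L\sqrt\varepsilon/\beta)$ and $J(\varepsilon;\hat\mu,\mathcal V_0)$.*

### 3.4 Piecewise concave losses

A concave function such as $-|y|$ is not controlled by polynomially many features of bounded norm. We therefore alternate between building a menu and adding, as new features, the supergradients at the points that this menu can reach.

**Theorem 3.6.** *Suppose Assumption 2.1 holds and $f=\max_{k\le K}f_k$, where each $f_k:\mathbb R^{dT}\to\mathbb R$ is concave and $L$-Lipschitz. Let $\delta,\alpha\in(0,1/2]$. A randomized algorithm builds a menu $\mathcal M$ of size at most*
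$$\log(2/\alpha)\,(2NK)^{\kappa(\delta)},\qquad\kappa(\delta)=\exp\big(C\delta^{-2}\log(1/\delta)\big),$$
*in time polynomial in this bound, $d$ and $T$, such that (3.4) holds with probability at least $1-\alpha$.*

### 3.5 Two examples

**Example 1.** Let $y_t$ be the returns of $d$ assets and $w$ a long-only weight vector with sum one. The additive maximum drawdown is
$$f_w(y)=\max_{s\le t}\Big(-\sum_{r=s}^t\langle w,y_r\rangle\Big)^+ .$$
Take as features the sums of the returns of one asset over one time window. Then $K\le dT^2$, $L=\sqrt T$, and every $f_w$ is feature-Lipschitz. For fixed $\alpha$, a single polytope with $N^6(2dT)^{O(1/\delta^2)}$ variables gives the worst-case expected drawdown of all portfolios within $\delta\sqrt{T\varepsilon}$. Its value is convex in $w$, so a nearly optimal robust portfolio is found by convex optimization.

**Example 2.** The exponent in Theorem 3.3 is necessary for menus, without any complexity assumption. Take $N=T=1$, $\mathcal Y=\mathbb R^K$, $x^1=0$, the quadratic cost, $\varepsilon=1$ and coordinate features. Suppose $s=\lfloor(3\delta)^{-2}\rfloor$ lies in $[K]$.

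The unit vectors with $s$ entries equal to $s^{-1/2}$ are at mutual distance at least $3\delta$ in $|\cdot|_A$. Their point masses lie in the ball, so each of them needs an action within distance $\delta$. The menu therefore has at least $\binom Ks$ states.

## 4 Computational complexity and algorithms

### 4.1 Hardness

A *quadratic instance* has $\mathcal Y=\mathbb R^{dT}$, $c(x,y)=|x-y|^2$, $\varepsilon=1$, rational data, and a loss given as a maximum of affine functions. Let $L$ be the largest norm of their slopes. Without causality, such an instance is a convex program of polynomial size.

**Theorem 4.1.** *For every constant $R\ge1$, it is NP-hard to approximate the robustness premium of a quadratic instance within the factor $R$. This holds when $T=2$, and also when $d=1$. Unless P = NP, no deterministic algorithm computes $J$ within $\delta L$ in time polynomial in the input length and $1/\delta$.*

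The next result uses the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017), in its bounded-occurrence form.

**Assumption 4.2 (Gap-ETH).** There are $\gamma,\kappa_0>0$ and $B\in\mathbb N$ with the following property. Consider 3-CNF formulas with $m$ clauses in which each variable occurs in at most $B$ clauses. No randomized algorithm with running time $O(2^{\kappa_0m})$ distinguishes, with probability $2/3$, the satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses.

**Theorem 4.3.** *Under Assumption 4.2, there is $c_0>0$ such that the following holds for every sufficiently small fixed $\delta$. No randomized algorithm computes $J$ within $\delta L$, with probability $2/3$, for quadratic instances of input length $I$ in time $O(I^{c_0/\delta^2})$. This holds when $T=2$, and also when $d=1$.*

Corollary 3.4, with the slopes as features, performs the same task in time $I^{O(1/\delta^2)}$. The two exponents agree up to a constant factor.

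### 4.2 Construction of the menus

The first ingredient describes a vector $w$ by $O(1+|w|^2/\sigma^2)$ bits, in any dimension. The error may have a large norm, but it is of order $\sigma$ in each fixed direction.

**Lemma 4.4.** *There is an absolute constant $C_0$ with the following property. Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^s$, and let $w\in\mathbb R^s$ and $\sigma>0$. There is a random index $i\le2^{1+C_0|w|^2/\sigma^2}$, determined by the $g_j$ and an independent coin, such that*
$$\mathbb E\exp\langle a,\sigma g_i-w\rangle\le\exp(\sigma^2|a|^2)\qquad\text{for all }a\in\mathbb R^s.$$

The codeword $\sigma g_i$ is too expensive to use as a move. The algorithm replaces it by a cheap move with nearly the same cumulative effect on the features.

We allow a separate list $A_n$ of $m\ge2$ features for each path, each of norm at most one, with repetitions permitted. Suppose $a\in A_n$ and path $n$ visits $b$. Let $a^n_b\in\mathbb R^{d|b|}$ have entry $a_t$ at the node $x^n_{1:t}$ whenever that node lies in $b$, and entry $0$ at the other nodes of $b$. Then
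$$\langle a,u(n)\rangle=\sum_{b\preceq b(n)}\langle a^n_b,u_b\rangle,\qquad\sum_{b\preceq b(n)}|a_b^n|^2\le1.\tag{4.1}$$

For a function $Z$ on $A_n$ and $\theta>0$, define the soft maximum
$$\operatorname{sm}_\theta Z=\frac1\theta\log\Big(\frac1m\sum_{a\in A_n}e^{\theta Z(a)}\Big).$$
Given $\delta\in(0,1/2]$, set
$$\ell=\sqrt{\log m},\qquad\bar j=\lceil\log_2(1+\delta^{-2})\rceil,\qquad\Lambda=2^{D+C_0\ell^2/\delta^2}.$$

**Algorithm 1.**

*Input:* a menu $\mathcal M$, lists $A_n$, an accuracy $\delta$, and weights $\lambda,\eta\ge0$.

1. For each block $b$, draw independent standard Gaussian vectors $g_{b,i}\in\mathbb R^{d|b|}$ for $1\le i\le\Lambda$.

2. A new state at $b$ consists of a state $h\in H_b$ of $\mathcal M$ and *messages* $(j_{b'},i_{b'})$ for $b'\preceq b$. The levels $j_{b'}\in\{0,\dots,\bar j\}$ are nondecreasing from the root to $b$. The indices $i_{b'}$ are positive integers with product at most $\Lambda$. The parent state consists of the parent of $h$ and all messages but the last.

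3. Compute the actions from the roots downward. For a new state at $b$, let $u^0_b$ be the action of $h$, and let $u_{b'}$, $b'\prec b$, be the actions of the new state's ancestors. Put $\sigma_{b'}=2^{j_{b'}}\delta/\ell$, $z_{b'}=\sigma_{b'}g_{b',i_{b'}}$, and
$$Z^n_b(a;w)=\sum_{b'\prec b}\langle a^n_{b'},z_{b'}-u_{b'}\rangle+\langle a^n_b,z_b-w\rangle-\ell\sum_{b'\preceq b}\sigma_{b'}|a^n_{b'}|^2 .$$
The action is the minimizer of least norm of the convex function
$$\Psi_b(w)=\sum_{v\in b}p_v\big[\lambda c_v(w_v)+\eta|w_v-u_v^0|^2\big]+\frac1N\sum_{n\text{ visits }b}\operatorname{sm}_{\ell/\sigma_b}Z_b^n(\,\cdot\,;w)\tag{4.2}$$
over $w_v\in U_v$ with $|w_v|\le1/\delta$.

*Output:* the new menu $\mathcal M'$.

Every state has children, since messages can be extended by repeating the last level and using the index $1$. Each program (4.2) has at most $dT$ variables and $Nm$ exponential terms.

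Call a strategy $u$ *tame* if $S_b(u)\le\delta^{-2}$ for all $b$. Put
$$\Delta(u^*,u)=\frac1N\sum_n\max_{a\in A_n}\langle a,u^*(n)-u(n)\rangle .$$

**Lemma 4.5.** *Suppose Assumption 2.1 holds. If $\mathcal M$ has width $W$, then $\mathcal M'$ has width at most $WN^4m^{C/\delta^2}$. For every fixed tame $u^*$ and every fixed $u^0\in\mathcal M$, there is a random $u\in\mathcal M'$ such that*
$$\begin{aligned}&\mathbb E\big[\lambda\operatorname{cost}(u)+\Delta(u^*,u)+\eta\|u-u^0\|^2+\eta\|u-u^*\|^2\big]\\&\qquad\le\lambda\operatorname{cost}(u^*)+\eta\|u^0-u^*\|^2+8\delta\big(1+2\|u^*\|^2\big).\end{aligned}\tag{4.3}$$

Algorithm 1 never sees $u^*$, which enters only the analysis. Theorem 3.3 uses independent runs with $\eta=0$. Theorem 3.6 feeds the output back into the algorithm with $\eta=1/\delta$, so that (4.3) becomes the usual inequality for one proximal subgradient step.

## 5 Conclusion

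On scenario trees, causality turns a convex problem into one whose premium has no constant-factor approximation unless P = NP. Under Assumption 2.1, any fixed additive accuracy on the scale $L\sqrt\varepsilon$ remains attainable in polynomial time for feature-Lipschitz and Lipschitz piecewise concave losses. These are complexity results, and the worst-case sizes are large.

Several questions remain. We do not know whether the exponent in Theorem 3.6 can be made polynomial in $1/\delta$. Our structural classes are given by moment conditions, so nonconvex classes such as recurrent network generators are not covered. We also give no guarantee for gradient descent ascent itself.

## A Proofs of Sections 2 and 3

The proofs of Theorems 3.3 and 3.6 use Lemma 4.5. Its proof in Appendix B relies only on Lemmas 3.1 and 4.4.

**Proof of Lemma 2.2.** If $u$ is independent of $n$, then $(x^n,x^n+u(n))$ is a causal coupling with expected cost $\mathbb E\operatorname{cost}(u)$.

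Conversely, let $\nu\in\mathcal B_\varepsilon$. Since $\hat\mu$ has finite support, the causal couplings form a closed subset of the compact set of all couplings. The expected cost is lower semicontinuous, so some causal coupling $(X,Y)$ has cost at most $\varepsilon$.

For $v=x^n_{1:t}$, let $\kappa_v$ be the law of $Y_{1:t}-X_{1:t}$ given $X=x^n$. By causality, it depends only on $v$. Its first $t-1$ coordinates have the law attached to the parent of $v$. Working downward, draw $u_v$ from the conditional law of the last coordinate under $\kappa_v$, given the values already drawn at the ancestors of $v$. By induction, $u(n)$ has the law of $Y-X$ given $X=x^n$. ∎

**Proof of Lemma 3.1.** Two descendants of $v$ of mass greater than $p_v/2$ share a path, so one is an ancestor of the other. Hence each block is a chain.

An only child has the same mass as its parent. The last node of a block is therefore a leaf or a branching node, and there are at most $2N$ such nodes.

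Let $p_b$ be the mass of the top of $b$. Then $1/N\le p_b\le p_{b^-}/2$, which gives the bound $D$. Finally,
$$\frac1N\sum_nS_{b(n)}(u)=\sum_bp_b|u_b|^2\le2\sum_vp_v|u_v|^2 .\qquad∎$$

**Normalization and truncation.** In the proofs of Theorems 3.3 and 3.6, we divide the paths by $\sqrt\varepsilon$, the cost by $\varepsilon$, the features by $L$, and the loss by $L\sqrt\varepsilon$. This preserves Assumption 2.1 and gives $\varepsilon=L=1$.

We assume that $1/\delta$ is an integer and prove the results with error $30\delta$. Replacing $\delta$ by $1/\lceil30/\delta\rceil$ then changes only the constant $C$. Put $G=\{\delta,2\delta,\dots,1\}$.

For a strategy $u$, let $\bar u_b=u_b$ if $S_b(u)\le\delta^{-2}$, and $\bar u_b=0$ otherwise. Since $S_b(u)$ is nondecreasing along each path, $\bar u$ is tame. Also, $u(n)=\bar u(n)$ unless $S_{b(n)}(u)>\delta^{-2}$, and in that case
$$|u(n)-\bar u(n)|\le S_{b(n)}(u)^{1/2}\le\delta S_{b(n)}(u).$$
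By (3.1),
$$\operatorname{cost}(\bar u)\le\operatorname{cost}(u),\qquad\frac1N\sum_n|u(n)-\bar u(n)|\le2\delta\operatorname{cost}(u).\tag{A.1}$$

**Proof of Theorem 3.3.** Take $A_n=(\pm a_k)_{k\le K}$ and $m=2K$. Then $\Delta(u^*,u)=\frac1N\sum_n|u^*(n)-u(n)|_A$ is a pseudometric.

For each $\lambda\in G$, run Algorithm 1 independently $R$ times on the zero menu with $\eta=0$, where
$$R=\Big\lceil\frac{10}\delta\Big(NdT\log\frac{3\sqrt{dT}}{\delta^2}+\log\frac1{\delta\alpha}\Big)\Big\rceil .$$
Let $\mathcal M$ be the union of all outputs and the zero menu. By Lemmas 3.1 and 4.5, its size is at most $2N\big(1+\delta^{-1}RN^4(2K)^{C/\delta^2}\big)$. This gives the stated bound.

*Step 1: a finite set of targets.* The tame strategies form a compact subset of a cube of side $2/\delta$ and dimension at most $NdT$. Cover this cube by closed cubes of side $\delta/\sqrt{dT}$. In each small cube that contains a tame strategy, pick a tame strategy of least cost. The resulting set $\mathcal N$ has at most $(3\sqrt{dT}/\delta^2)^{NdT}$ elements. For each tame $u$, some $w\in\mathcal N$ satisfies
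$$\operatorname{cost}(w)\le\operatorname{cost}(u),\qquad\Delta(u,w)\le\delta.\tag{A.2}$$
The algorithm does not use $\mathcal N$.

*Step 2: all targets are approximated at once.* Fix $w\in\mathcal N$ and $\lambda\in G$, and write $k=\operatorname{cost}(w)$. For one output $\mathcal M'$, let
$$X=\min_{u\in\mathcal M'}\big[\lambda\operatorname{cost}(u)+\Delta(w,u)\big]\ge0 .$$
Lemma 4.5 gives $\mathbb EX\le M:=\lambda k+8\delta(1+2k)$, and $M\le9(1+k)$. By Markov's inequality,
$$\mathbb P\big(X>M+\delta(1+k)\big)\le\frac9{9+\delta}\le1-\frac\delta{10}.$$

A union bound and the choice of $R$ show that, with probability at least $1-\alpha$, every pair $(w,\lambda)$ has a run with $X\le M+\delta(1+k)$. Fix a menu with this property. By (A.1) and (A.2), every strategy $u^*$ and every $\lambda\in G$ satisfy
$$\min_{u\in\mathcal M}\big[\lambda\operatorname{cost}(u)+\Delta(u^*,u)\big]\le\lambda\operatorname{cost}(u^*)+\delta\big(10+19\operatorname{cost}(u^*)\big).\tag{A.3}$$

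*Step 3: the budget.* Represent $\nu\in\mathcal B_1$ by a random strategy $u^*$ as in Lemma 2.2. For $\lambda\in G$, let $u^\lambda$ be the first minimizer in (A.3), in a fixed ordering of the finitely many selections. Let $u^\infty=0$. For $\lambda\in G\cup\{\infty\}$, define
$$e_\lambda=\mathbb E\operatorname{cost}(u^\lambda)-1\ge-1,\qquad\Delta_\lambda=\mathbb E\,\Delta(u^*,u^\lambda).$$
Then (A.3) gives $\lambda e_\lambda+\Delta_\lambda\le29\delta$ for $\lambda\in G$. Moreover, $e_\infty=-1$ and $\Delta_\infty\le\mathbb E\|u^*\|\le1$.

For $s\in[0,1]$, choose $\lambda\in G$ with $0\le\lambda-s\le\delta$. Then $se_\lambda+\Delta_\lambda\le30\delta$. For $s\ge1$, we have $se_\infty+\Delta_\infty\le0$. Linear programming duality over probability vectors $(\omega_\lambda)$ gives
$$\min\Big\{\sum_\lambda\omega_\lambda\Delta_\lambda:\sum_\lambda\omega_\lambda e_\lambda\le0\Big\}=\sup_{s\ge0}\min_\lambda(se_\lambda+\Delta_\lambda)\le30\delta .$$

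Draw $\lambda$ independently from an optimal $\omega$. Then $u^\lambda$ is a random selection with expected cost at most one, so its state probabilities form some $q\in Q(\mathcal M)$. With $n$ uniform and independent, the pair $(x^n+u^*(n),\,x^n+u^\lambda(n))$ couples $\nu$ and $\nu_q$ at expected $|\cdot|_A$-distance at most $30\delta$. ∎

**Proof of Corollaries 3.4 and 3.5.** Put $\tau=\delta L\sqrt\varepsilon$. If $\mathcal W_A(\nu,\nu_q)\le\tau$, then the integrals of any feature-Lipschitz function under $\nu$ and $\nu_q$ differ by at most $\tau$. Together with (3.3), this proves Corollary 3.4 and part 1 of Corollary 3.5.

For part 2, take $\nu\in\mathcal B_\varepsilon\cap\mathcal V_0$ and $\nu_0\in\mathcal B_\varepsilon\cap\mathcal V_{-\beta}$. The mixture $\nu'=(1-\tau/\beta)\nu+(\tau/\beta)\nu_0$ lies in $\mathcal B_\varepsilon\cap\mathcal V_{-\tau}$. By (2.1),
$$\int f\,d\nu'\ge\int f\,d\nu-2L\sqrt\varepsilon\,\tau/\beta .$$
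The law $\nu_q$ that approximates $\nu'$ lies in $\mathcal V_0$ and loses at most a further $\tau$. ∎

**Proof of Theorem 3.6.** Write $J=J(1;\hat\mu)$ and
$$F(u)=\frac1N\sum_nf(x^n+u(n)),\qquad F_\lambda(u)=F(u)-\lambda\big(\operatorname{cost}(u)-1\big).$$

*Step 1: the menus.* Fix $\lambda\in G$, and let $\mathcal M_0$ be the zero menu. Suppose $\mathcal M_r$ has been built and has width $W_r$. For each $k\le K$ and each state $h$ of $\mathcal M_r$ at $b(n)$, put a supergradient of $f_k$ at $x^n+u^h(n)$ into $A_n$. These vectors have norm at most one. Repeat entries until each list has length $m=2KW_r$.

Let $\mathcal M_{r+1}$ be the output of Algorithm 1 for $\mathcal M_r$, these lists, $\lambda$ and $\eta=1/\delta$, with fresh randomness. Let $\mathcal M^\lambda$ be the union of $\mathcal M_1,\dots,\mathcal M_{1/\delta^2}$. Lemma 4.5 gives $2NKW_{r+1}\le(2NKW_r)^{C/\delta^2}$, so
$$W_r\le(2NK)^{(C/\delta^2)^r}.\tag{A.4}$$

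*Step 2: one iteration.* Fix a tame $u^*$. Start from $u^0=0$, and obtain $u^{r+1}\in\mathcal M_{r+1}$ by applying Lemma 4.5 conditionally on $\mathcal M_r$ and $u^r$.

For each $n$, choose a piece $f_k$ that is active at $x^n+u^*(n)$. Its supergradient $a$ at $x^n+u^r(n)$ belongs to $A_n$. By concavity and the Lipschitz bound,
$$\begin{aligned}f(x^n+u^*(n))&\le f_k(x^n+u^r(n))+\langle a,u^*(n)-u^r(n)\rangle\\&\le f(x^n+u^{r+1}(n))+\langle a,u^*(n)-u^{r+1}(n)\rangle+2|u^{r+1}(n)-u^r(n)| .\end{aligned}$$
Average over $n$ and use $2t\le\delta+t^2/\delta$ to obtain
$$F(u^*)\le F(u^{r+1})+\Delta(u^*,u^{r+1})+\delta+\delta^{-1}\|u^{r+1}-u^r\|^2 .$$
Combining this with (4.3) gives
$$F_\lambda(u^*)-\mathbb EF_\lambda(u^{r+1})\le9\delta+16\delta\|u^*\|^2+\delta^{-1}\,\mathbb E\big[\|u^r-u^*\|^2-\|u^{r+1}-u^*\|^2\big].$$

*Step 3: all iterations.* Let $X_\lambda=\max_{u\in\mathcal M^\lambda}F_\lambda(u)$. Average the last inequality over $0\le r<\delta^{-2}$. The final term telescopes and contributes at most $\delta\|u^*\|^2$. By (A.1), every strategy $u^*$, tame or not, therefore satisfies
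$$\mathbb EX_\lambda\ge F_\lambda(u^*)-\delta\big(9+19\operatorname{cost}(u^*)\big).$$
Integrating over the random strategies in Lemma 2.2 gives $\mathbb EX_\lambda\ge J-28\delta$.

Since $F(u)\le F(0)+\operatorname{cost}(u)^{1/2}$ and $F(0)\le J$, we always have
$$X_\lambda\le J+\frac1{4\lambda}+\lambda\le J+\frac1\delta .$$
Markov's inequality for $J+1/\delta-X_\lambda$ yields
$$\mathbb P(X_\lambda\ge J-29\delta)\ge\frac{\delta^2}{1+29\delta^2}\ge\frac{\delta^2}{10}.$$

For each $\lambda\in G$, repeat the construction independently $\lceil10\delta^{-2}\log(1/(\delta\alpha))\rceil$ times. Let $\mathcal M$ be the union of all these menus and the zero menu. Its size has the stated bound by (A.4). With probability at least $1-\alpha$,
$$\max_{u\in\mathcal M}F_\lambda(u)\ge J-29\delta\qquad\text{for all }\lambda\in G .$$

*Step 4: the budget.* Linear programming duality over random selections gives
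$$\max_{q\in Q(\mathcal M)}\int f\,d\nu_q=\inf_{s\ge0}\max_{u\in\mathcal M}F_s(u).$$
For $s\le1$, choose $\lambda\in G$ with $0\le\lambda-s\le\delta$. Then $F_s\ge F_\lambda-\delta$. For $s\ge1$, (2.1) gives $F_s(0)=F(0)+s\ge J$. The value is thus at least $J-30\delta$. It is at most $J$ by (3.3). ∎

## B Proofs of Section 4

### B.1 Proofs of Section 4.1

Both lower bounds use the same construction. Let $P_1,\dots,P_N\subset\mathbb Z^s$ be finite nonempty sets of vectors of norm at most $L_0$, where $L_0^2\ge1$ is rational. Put
$$\rho=\max\Big\{\Big|\frac1N\sum_n\xi_n\Big|:\xi_n\in P_n\Big\}.$$

Fix a rational $\tau\in(0,1)$ and set $H=L_0^2/\tau$. Write a path as $y=(y',y'')\in\mathbb R^s\times\mathbb R^N$, with $y'$ observed before $y''$. We may use two periods and pad both parts to a common dimension, or use $s+N$ periods with $d=1$. Define
$$x^n=\big(0,(H/\tau)e_n\big),\qquad f(y)=\max_{k\in[N],\ \xi\in P_k}\big\{\langle\xi,y'\rangle+\tau y''_k-H\big\}.$$
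This quadratic instance has $\sum_n|P_n|$ pieces, $L\le2L_0$, and $f(x^n)=0$ for all $n$. In particular, its premium equals $J$. We claim that
$$\rho\le J\le\rho+2\tau.\tag{B.1}$$

Let $\phi_n(w')=\max_{\xi\in P_n}\langle\xi,w'\rangle$. The maximum of $\frac1N\sum_n\phi_n$ over unit vectors is $\rho$. Since $f(x^n+(w',0))\ge\phi_n(w')$, shifting every path by the best unit vector gives $J\ge\rho$.

For the upper bound, a piece with $k\ne n$ satisfies
$$\langle\xi,w'\rangle-H\le\phi_n(w')+2L_0|w'|-H\le\phi_n(w')+\tau|w'|^2 .$$
Hence $f(x^n+w)\le\phi_n(w')+\tau|w'|^2+\tau|w''|$ for every $w=(w',w'')$. All paths agree while $y'$ is observed, so a strategy uses the same $w'$ for every $n$. This is the step that uses causality. The average loss of a strategy $u$ is therefore at most $\rho\|u\|+\tau\|u\|^2+\tau\|u\|$. Lemma 2.2 now gives (B.1).

**Proof of Theorem 4.1.** A Label Cover instance is a bipartite graph with left vertices $[N]$, right vertices $V$ of common degree $r$, and a map $\pi_{nv}$ from left labels to right labels on each edge. A labeling satisfies an edge if $\pi_{nv}$ sends the label of $n$ to the label of $v$.

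For every fixed $\zeta\in(0,1)$, there are label sets of constant size for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\zeta$ can be. This is the standard consequence of Arora et al. (1998) and Raz (1998); see Feige (1998) for regular instances.

Let $P_n$ consist of the vectors $\sum_{v\sim n}e_{(v,\pi_{nv}(i))}$, one for each left label $i$. A choice of $\xi_n\in P_n$ is a labeling of the left side. The entry $z_{v,j}$ of $z=\sum_n\xi_n$ counts the neighbors of $v$ whose labels project to $j$. Up to normalization, $|z|$ is the collision value of Dinur and Steurer (2014).

If all edges can be satisfied, some choice gives $|z|^2=r^2|V|$. Then $\rho\ge\rho_0:=r\sqrt{|V|}/N$. In the other case, every choice gives
$$|z|^2\le r\sum_v\max_jz_{v,j}\le\zeta r^2|V| ,$$
because $\sum_v\max_jz_{v,j}$ is the number of edges satisfied by the best right labeling.

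Take $\zeta$ rational and $\tau=\zeta/N\le\zeta\rho_0$. By (B.1), it is NP-hard to distinguish $J\ge\rho_0$ from $J\le(\sqrt\zeta+2\zeta)\rho_0$. Since $\zeta$ is arbitrary, the first claim follows.

Finally, $\rho_0\ge1/N$ and $L$ is polynomially bounded. For small $\zeta$, an inverse polynomial $\delta$ therefore separates the two cases, which proves the last claim. ∎

**Proof of Theorem 4.3.** Set $N=\lfloor(\gamma/(48B^2\delta))^2\rfloor$, with $\delta$ small enough that $N\ge1$. Take a formula as in Assumption 4.2 with $m\ge N$ clauses. Split the clauses into $N$ groups of size at most $2m/N$.

Encode a satisfying assignment of one clause as the vector with entries $\pm1$ at its variables and $0$ elsewhere. Let $P_n$ consist of all sums of one such vector for each clause in group $n$. Then $|P_n|\le8^{2m/N}$. Each $\xi\in P_n$ has $\ell_1$ norm at most $6m/N$ and entries at most $B$ in absolute value. We may thus take $L_0^2=6Bm/N$.

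Let $d_i$ be the number of occurrences of variable $i$, and put $M=\sum_id_i^2\le3Bm$. If the formula is satisfiable, consistent choices give $|\sum_n\xi_n|^2=M$. Hence $\rho\ge\sqrt M/N$.

Now suppose every assignment violates at least $\gamma m$ clauses, and fix any choice of clause assignments. Call a variable inconsistent if it receives both signs. Giving each consistent variable its sign satisfies every clause that has no inconsistent variable. There are therefore at least $\gamma m/B$ inconsistent variables. Each of them lowers $|\sum_n\xi_n|^2$ from $M$ by at least $d_i^2-(d_i-2)^2\ge4$. It follows that
$$\frac{\sqrt M}N-\rho\ge\frac{2\gamma m}{BN\sqrt M}\ge g:=\frac{\gamma L_0}{3B^2\sqrt N}.$$

The choice of $N$ gives $\delta L\le2\delta L_0\le g/8$. Choose a rational constant $\tau\le g/8$, which is possible because $L_0\ge1$ and $N$ is fixed. By (B.1), an estimate of $J$ within $\delta L$ is at least $\sqrt M/N-g/8$ in the first case. It is at most $\sqrt M/N-5g/8$ in the second. The estimate thus separates the cases.

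The instance has length at most $8^{2m/N}\mathrm{poly}(m)$ and can be built in that time. For small $\delta$, $N\delta^2$ is bounded below by a positive constant depending only on $\gamma$ and $B$. An algorithm with running time $O(I^{c_0/\delta^2})$ would therefore decide the gap problem in time $2^{C'(c_0+\delta^2)m}\mathrm{poly}(m)$, where $C'$ depends only on $\gamma$ and $B$. For small $c_0$ and $\delta$, this contradicts Assumption 4.2. ∎

### B.2 Proofs of Section 4.2

**Proof of Lemma 4.4.** Let $M_k$ be the maximum of $2^k$ independent standard normal variables, and let $\mu_k=\mathbb EM_k$. The sequence $\mu_k$ increases from $\mu_0=0$. The standard lower bound for Gaussian maxima gives $\mu_k\ge\sqrt{k/C_0}$ for an absolute constant $C_0$.

The maximum is a 1-Lipschitz function. Gaussian concentration (Boucheron et al., 2013, Theorem 5.5) gives
$$\mathbb Ee^{t(M_k-\mu_k)}\le e^{t^2/2}\qquad(t\in\mathbb R),$$
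and hence $\operatorname{Var}M_k\le1$. With an independent copy $M_k'$, we get $\mu_{k+1}-\mu_k=\frac12\mathbb E|M_k-M'_k|\le1$.

By scaling, assume $\sigma=1$. Write $w=|w|e$ with $|e|=1$. Choose $k$ with $\mu_k\le|w|<\mu_{k+1}$, so that $k\le C_0|w|^2$. Use the coin to choose $k'\in\{k,k+1\}$ with $\mathbb E\mu_{k'}=|w|$. Let $i$ maximize $\langle g_i,e\rangle$ over $i\le2^{k'}$. Then
$$g_i-w=g_i^\perp+\big(\langle g_i,e\rangle-\mu_{k'}\big)e+\big(\mu_{k'}-|w|\big)e ,$$
where $g_i^\perp$ is the component orthogonal to $e$.

Given $k'$, the first two terms are independent, $g_i^\perp$ is standard Gaussian on $e^\perp$, and $\langle g_i,e\rangle$ has the law of $M_{k'}$. The coefficient of the last term is centered and lies in an interval of length at most one. Using Hoeffding's lemma for that term,
$$\mathbb Ee^{\langle a,g_i-w\rangle}\le\exp\Big(\tfrac12|a^\perp|^2+\big(\tfrac12+\tfrac18\big)\langle a,e\rangle^2\Big)\le e^{|a|^2}.\qquad∎$$

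**Proof of Lemma 4.5.**

*Step 1: the width.* A state carries $s\le D$ messages. There are $\binom{s+\bar j}{s}\le2^{D+\bar j}$ nondecreasing level sequences. The number of index sequences with product at most $\Lambda$ is at most
$$\sum_{i_1,\dots,i_s\ge1}\Big(\frac{\Lambda}{i_1\cdots i_s}\Big)^2\le2^D\Lambda^2 .$$
The width therefore grows by a factor of at most $2^{4D+\bar j}\,4^{C_0\ell^2/\delta^2}$. Since $2^D\le2N$, $2^{\bar j}\le2(1+\delta^{-2})$ and $m\ge2$, this is at most $N^4m^{C/\delta^2}$.

*Step 2: encoding the target.* Write $S_b=S_b(u^*)$, with $S_{b^-}=0$ when $b^-$ does not exist. Let $j_b$ be the least integer $j\ge0$ with $2^j\ge1+S_b$. These levels are deterministic and nondecreasing along paths. They are at most $\bar j$ because $u^*$ is tame. With $\sigma_b=2^{j_b}\delta/\ell$, we have
$$\delta(1+S_b)\le\ell\sigma_b\le2\delta(1+S_b).\tag{B.2}$$

In each block, apply Lemma 4.4 to $u_b^*$, $\sigma_b$ and the vectors $g_{b,i}$, with an independent coin. Call the resulting index $i_b$. By (B.2),
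$$\sum_{b'\preceq b}\frac{|u^*_{b'}|^2}{\sigma_{b'}^2}\le\frac{\ell^2}{\delta^2}\sum_{b'\preceq b}\frac{S_{b'}-S_{(b')^-}}{(1+S_{b'})^2}\le\frac{\ell^2}{\delta^2}\int_0^\infty\frac{dt}{(1+t)^2}=\frac{\ell^2}{\delta^2}.$$
Thus $\prod_{b'\preceq b}i_{b'}\le\Lambda$ always, and only vectors drawn by the algorithm are used.

Pair these messages with the states of a selection that gives $u^0$. The result is a selection in $\mathcal M'$, and we let $u$ be its strategy. The codewords $z_b=\sigma_bg_{b,i_b}$ are independent across blocks. The action $u_b$ is a function of $(z_{b'})_{b'\preceq b}$.

*Step 3: one block.* Put $\theta_b=\ell/\sigma_b$. For a path $n$ that visits $b$, let
$$Z_b^n=Z_b^n(\,\cdot\,;u_b),\qquad\Phi_b^n=\operatorname{sm}_{\theta_b}Z^n_b .$$
Read $Z^n_{b^-}$ and $\Phi_{b^-}^n$ as zero when $b^-$ does not exist.

The function $\Psi_b(w)-\eta\sum_{v\in b}p_v|w_v|^2$ is convex, $u_b$ minimizes $\Psi_b$, and $u_b^*$ is feasible in (4.2). Therefore
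$$\Psi_b(u_b)+\eta\sum_{v\in b}p_v|u_v-u^*_v|^2\le\Psi_b(u^*_b).\tag{B.3}$$

To bound the right side, note that
$$Z^n_b(a;u_b^*)=Z^n_{b^-}(a)+\langle a_b^n,z_b-u_b^*\rangle-\ell\sigma_b|a_b^n|^2 .$$
Since $\theta_b\ell\sigma_b=\theta_b^2\sigma_b^2$, Lemma 4.4 gives
$$\mathbb E\exp\Big(\theta_b\big[\pm\langle a^n_b,z_b-u_b^*\rangle-\ell\sigma_b|a^n_b|^2\big]\Big)\le1.\tag{B.4}$$
Condition on the codewords of the preceding blocks and apply Jensen's inequality to the logarithm. This yields
$$\mathbb E\big[\operatorname{sm}_{\theta_b}Z^n_b(\,\cdot\,;u_b^*)\,\big|\,(z_{b'})_{b'\prec b}\big]\le\operatorname{sm}_{\theta_b}Z^n_{b^-}\le\Phi^n_{b^-}.\tag{B.5}$$
The second inequality holds because $\theta_b\le\theta_{b^-}$, and $\operatorname{sm}_\theta$ is nondecreasing in $\theta$ by the power mean inequality.

*Step 4: summing over blocks.* Take expectations in (B.3), insert (B.5), and sum over $b$. For each $n$, the differences $\Phi_b^n-\Phi^n_{b^-}$ telescope over the blocks visited by path $n$. We obtain
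$$\mathbb E\Big[\lambda\operatorname{cost}(u)+\eta\|u-u^0\|^2+\eta\|u-u^*\|^2+\frac1N\sum_n\Phi^n_{b(n)}\Big]\le\lambda\operatorname{cost}(u^*)+\eta\|u^*-u^0\|^2.\tag{B.6}$$

*Step 5: the feature error.* Define
$$\widetilde Z^n_b(a)=\sum_{b'\preceq b}\big[\langle a^n_{b'},u^*_{b'}-z_{b'}\rangle-\ell\sigma_{b'}|a_{b'}^n|^2\big],\qquad\widetilde\Phi_b^n=\operatorname{sm}_{\theta_b}\widetilde Z^n_b .$$
The argument for (B.5), with the minus sign in (B.4), gives $\mathbb E\widetilde\Phi^n_b\le\mathbb E\widetilde\Phi^n_{b^-}$. Hence $\mathbb E\widetilde\Phi^n_{b(n)}\le0$.

Let $b=b(n)$. By (4.1) and the monotonicity of the levels, every $a\in A_n$ satisfies
$$\langle a,u^*(n)-u(n)\rangle\le Z_b^n(a)+\widetilde Z^n_b(a)+2\ell\sigma_b .$$
Any function $Z$ on $A_n$ satisfies $\max Z\le\operatorname{sm}_{\theta_b}Z+(\log m)/\theta_b$, and $(\log m)/\theta_b=\ell\sigma_b$. Together with (B.2), this gives
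$$\max_{a\in A_n}\langle a,u^*(n)-u(n)\rangle\le\Phi^n_{b(n)}+\widetilde\Phi^n_{b(n)}+8\delta\big(1+S_{b(n)}\big).$$
Average over $n$, take expectations, and use (3.1):
$$\mathbb E\,\Delta(u^*,u)\le\frac1N\sum_n\mathbb E\,\Phi^n_{b(n)}+8\delta\big(1+2\|u^*\|^2\big).$$
Combining this with (B.6) proves (4.3). ∎

**Remark B.1 (finite accuracy).** The proof uses the optimality of the actions only in (B.3). Suppose a feasible action minimizes (4.2) within $\zeta$. If $\eta=0$, then (B.3) holds with the extra term $\zeta$.

If $\eta>0$, the action is within $\sqrt{\zeta/\eta}$ of the exact minimizer in the norm $(\sum_{v\in b}p_v|w_v|^2)^{1/2}$. The feasible set has diameter at most $2\sqrt T/\delta$ in this norm. Thus (B.3) holds with the extra term $\zeta+4\sqrt{T\eta\zeta}/\delta$. In both cases, (4.3) holds after adding $2N$ times the extra term.

Rounding each codeword within $\zeta$ changes $\Psi_b$ uniformly by at most $D\zeta$, because the soft maximum is 1-Lipschitz in the supremum norm. This is another error of the same kind. Inverse polynomial accuracy therefore suffices, and affects only the constants in Theorems 3.3 and 3.6.
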